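\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dft}{def}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Solving Covariance Intersection Problems to Any Accuracy with
Semidefinite Programs of Fixed-parameter Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The overlapping covariance intersection (OCI) problem asks for the best
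consistent linear unbiased fusion rule when an $m\times m$ covariance matrix is
known only through $M$ bounds. The available semidefinite program (SDP) is
optimal within one family of covariance bounds, and it can miss the true
optimum by an arbitrarily large factor. For every $\eps\in(0,1]$, we construct
an SDP that is consistent, is never worse, and reproduces \emph{every}
consistent linear unbiased rule with its covariance bound multiplied by
$1+\eps$. It needs $m^2\exp(O(M\eps^{-4}\ln^2(2M/\eps)))$ additional linear
matrix inequalities of order at most $m+1$, so the exponent of the dimension
depends on neither $M$ nor $\eps$. For standard and split covariance
intersection of $N$ estimates and fixed $\eps$, this number drops to
$m^22^{O(N)}$. Under the gap exponential time hypothesis, time $2^{\Omega(N)}$
is necessary for the largest-eigenvalue criterion and a small enough constant
$\eps$.
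\end{abstract}

\section{Introduction}

An agent in a large network rarely knows how the errors of the estimates it
receives are correlated. It must still report a covariance bound that is
\emph{consistent}, i.e., valid for every correlation it cannot rule out.
Covariance intersection (CI) \cite{JU} and split covariance intersection (SCI)
\cite{LNY} are the standard tools for this task. Any slack in the reported
bound is passed on to later fusion steps, so the bound should also be as small
as the information allows.

Pedroso, Heemels, and Batista \cite{PHB} showed that CI and SCI are instances
of overlapping covariance intersection (OCI) \cite{PBH}. Their main theorem
gives a semidefinite program (SDP) whose solution is optimal within the Kahan
family of bounds \cite{Kahan}. For two estimates, this restriction costs
nothing in CI \cite{Reinhardt,Trumpf} or in SCI \cite{Cros}. With three or
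more, it can exclude the optimum \cite{Reinhardt,Ajgl}. The unrestricted
problem can be approached numerically by robust optimization \cite{Forsling}.

The obstacle is that checking consistency amounts to maximizing a convex
quadratic form over $M$ concentric ellipsoids. The Kahan family corresponds to
the basic semidefinite relaxation of that problem, which loses a factor of
order $\ln M$ in the worst case \cite{NRT} and at most $\pi/2$ on a product of
ellipsoids \cite{Nesterov,BTN}. Stronger relaxations are known for two
ellipsoids that need not be concentric \cite{BA}. Algebraic algorithms
\cite{Barvinok,Bienstock} reach high accuracy in polynomial time for fixed $M$,
but the degree of the polynomial grows with $M$ and they do not yield an SDP.

In this paper, we replace family-optimality with optimality up to any
prescribed factor $1+\eps$, while keeping a single SDP. Its size is a
polynomial of fixed degree in the dimensions, multiplied by a function of $M$
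and $\eps$ only. We are not aware of an earlier formulation with this property,
either for fusion or for the underlying quadratic problem.

\subsection{Contributions}

We establish the following results.
\begin{itemize}
\item We enlarge the Kahan family so that the resulting SDP attains every
feasible OCI bound within a factor $1+\eps$, with the same gain. The known part
of the error covariance may have any rank, whereas \cite{PHB} takes it to be
zero or positive definite. For fixed $\eps$, the SDP has polynomial size if
either $M$ or the state dimension is bounded.
\item For CI and SCI with $N$ estimates and fixed $\eps$, we reduce the
dependence on $N$ to $2^{O(N)}$.
\item We show that a linear exponent in $N$ is unavoidable in the running time
for CI with the largest-eigenvalue criterion and small fixed $\eps$, if the gap
exponential time hypothesis holds.
\end{itemize}

The proof draws on disjunctive programming \cite{Balas}, variance reduction by
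conditioning \cite{BRS}, randomized rounding \cite{NRT,Nesterov}, sketches with
bounded fourth moments \cite{AMS}, and the small-ball method \cite{Mendelson}.
Hashing was used to shrink linear extended formulations in \cite{KPT}. The new
step is to branch on a small, fixed list of low-dimensional sketches of the
error, and to show that $O(1/\eps)$ such branchings suffice for all gains and
bounds at once.

\subsection{Notation}

We write $S^n_+$ and $S^n_{++}$ for the positive semidefinite and positive
definite matrices of order $n$, $\preceq$ for the Loewner order, $A^+$ for the
pseudoinverse, and $\Delta^M$ for the probability simplex in $\R^M$. The
Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and
$\|\cdot\|_F$. Sums of sets are Minkowski sums, lists may have repeated
entries, and LMI stands for linear matrix inequality. Unless $\eps$ is declared
fixed, the constants in our size bounds are absolute. Sizes count variables and
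constraints with real coefficients.

\section{Unifying Problem}\label{sec:oci}

This section recalls the OCI problem and states the main result.

\subsection{Overlapping Covariance Intersection Problem}

We adopt the model of \cite{PHB}. A state $x\in\R^n$ is observed through
$z=Hx+e\in\R^o$. The error has zero mean and
$\EV[ee^\top]=R+CPC^\top$, with known $R\in S^o_+$ and $C\in\R^{o\times m}$.
The matrix $P$ is an unknown element of
\[
\cP:=\{P\in S^m_{++}: W_bPW_b^\top\preceq X_b,\ b=1,\dots,M\},
\]
where $X_b\succ0$. Set $Y_b:=W_b^\top X_b^{-1}W_b$ and
$W:=[W_1^\top\cdots W_M^\top]^\top$. We exclude the trivial case $W=0$. The OCI
problem selects an unbiased estimate $\hat x=Kz$ and a consistent bound $B$
according to a criterion $J$:
\begin{equation}\label{eq:oci}
\begin{aligned}
\min_{K,\,B\in S^n_+}\ &J(B)\\
\text{s.t.}\quad &KH=I,\\
&B\succeq K(R+CPC^\top)K^\top\quad\forall P\in\cP.
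\end{aligned}
\end{equation}
Its optimal value, understood as an infimum, is denoted by $J^\star$.

\subsection{Near-optimal Solution}

Define
\begin{align*}
\cE&:=\{\xi\in\R^m:\xi^\top Y_b\xi\le1,\ b=1,\dots,M\},\\
\cY&:=\{Y\in S^m_+:\xi^\top Y\xi\le 1\ \ \forall\xi\in\cE\}.
\end{align*}
By homogeneity, a matrix $Y\in S^m_+$ lies in $\cY$ if and only if
\begin{equation}\label{eq:hom}
\xi^\top Y\xi\le\max\nolimits_b\xi^\top Y_b\xi\qquad\forall\xi\in\R^m.
\end{equation}
To a family $\cF\subseteq\cY$ we associate the problem
\begin{equation}\label{eq:sdp}
\min_{K,\,B,\,Y\in\cF}J(B)\quad\text{s.t.}\quad KH=I\ \text{ and }\eqref{eq:lmi},
\end{equation}
where
\begin{equation}\label{eq:lmi}
\begin{bmatrix}B&KR^{1/2}&KC\\ R^{1/2}K^\top&I&0\\ C^\top K^\top&0&Y\end{bmatrix}
\succeq0.
\end{equation}
We call $(K,B)$ feasible for \eqref{eq:sdp} if $(K,B,Y)$ is feasible for some
$Y$. The next lemma is the decoupling argument of \cite{PHB,PBH}, written for
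arbitrary $R$ and $C$.

\begin{lemma}\label{lem:dec}
(i) For $Y\in S^m_+$, \eqref{eq:lmi} holds if and only if
$B\succeq K(R+CPC^\top)K^\top$ for all $P\succ0$ with $P^{-1}\succeq Y$.
(ii) The last constraint of \eqref{eq:oci} holds if and only if \eqref{eq:lmi}
holds for some $Y\in\cY$. In that case $Y$ can be chosen with $\rank Y\le n$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dec}.\end{proof}

Thus $\cF=\cY$ gives the original problem, while
\[
\textstyle\cF_{\rm KF}:=\{\sum_b\omega_bY_b:\omega\in\Delta^M\}
\]
gives the Kahan-family problem solved in \cite[Theorems~1 and~2]{PHB}. We
denote the value of the latter by $J_{\rm KF}$.

\begin{remark}\label{rem:gap}
A standard example shows how far apart the two can be. Take $H=C=I_n$, $R=0$,
$X_b=1$, unit row vectors $W_b$, and $J=\tr$. Every $Y\in\cF_{\rm KF}$ has unit
trace, so $J_{\rm KF}\ge n^2$. On the other hand, $B=\rho^2I$ is feasible for
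\eqref{eq:oci}, where $\rho$ is the circumradius of $\cE$. Three equiangular
lines in the plane give $\rho^2=4/3$, hence $J_{\rm KF}/J^\star\ge3/2$. As the
$W_b$ fill the sphere of $\R^n$, the lower bound $n/\rho^2$ on this ratio tends
to $n$.
\end{remark}

To close this gap, we let the weights $\omega$ depend on the region of $\cE$ in
which $\xi$ lies. Let $\mathcal Q$ be the space of polynomials in $\xi$ of
degree at most two. Let $\cC_0$ be the cone of all $f\in\mathcal Q$ for which
there are $\omega_b\ge0$ with
\[
\textstyle f(\xi)-\sum_b\omega_b(1-\xi^\top Y_b\xi)\ge0\qquad\forall\xi\in\R^m.
\]
This condition is one LMI of order $m+1$.

A \emph{cell} is a finite set $c\subset\mathcal Q$, and its region is
$\{\xi:g(\xi)\ge0\ \forall g\in c\}$. A \emph{cover} is a finite list of cells
whose regions cover $\cE$. For a nonempty finite list $\cD$ of covers, put
$\cC_0(\cD):=\cC_0$ and
\begin{equation}\label{eq:rec}
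\cC_{j+1}(\cD):=\sum_{\sigma\in\cD}\ \bigcap_{c\in\sigma}
\big(\cC_j(\cD)+\cone c\big),
\end{equation}
where $\cone c$ consists of the nonnegative combinations of elements of $c$.
Finitely many lists $\cD_s$ and a depth $L$ define the cone
$\cC:=\sum_s\cC_L(\cD_s)$ and the family
\begin{equation}\label{eq:fam}
\cF:=\{Y\in S^m_+:1-\xi^\top Y\xi\in\cC\}.
\end{equation}
By induction, the cones \eqref{eq:rec} increase with $j$ and their elements are
nonnegative on $\cE$. Hence $\cF_{\rm KF}\subseteq\cF\subseteq\cY$.

Unrolling \eqref{eq:rec} gives a tree of linear equations with one constraint
$f\in\cC_0$ at each leaf. If the covers of $\cD_s$ have $k_s\ge2$ cells in
total, then $\cF$ is described by
\begin{equation}\label{eq:count}
\textstyle\nu=1+\sum_sk_s^L
\end{equation}
LMIs. Each tree has at most twice as many nodes as leaves. So, if no cell has
more than $M$ elements, the description uses $O(\nu(m^2+M))$ scalar variables
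and linear constraints. The main result is that short lists of covers suffice.

\begin{theorem}\label{th:main}
Let $R\succeq0$ and $C$ be arbitrary and let $0<\eps\le1$. There is an explicit
family $\cF_\eps$, with $\cF_{\rm KF}\subseteq\cF_\eps\subseteq\cY$, for which
problem \eqref{eq:sdp} has the following properties.
\begin{itemize}
\item[(a)] Every pair feasible for \eqref{eq:sdp} is feasible for
\eqref{eq:oci}.
\item[(b)] If $(K,B)$ is feasible for \eqref{eq:oci}, then
$(K,B+\eps(B-KRK^\top))$ and $(K,(1+\eps)B)$ are feasible for \eqref{eq:sdp}.
\item[(c)] Both problems are feasible if and only if $Hx=C\xi$ and $W\xi=0$
together imply $x=0$.
\end{itemize}
The family is described by $\nu$ LMIs of order at most $m+1$ and
$O(\nu(m^2+M))$ scalar variables and linear constraints. It can be chosen so
that
\begin{equation}\label{eq:nu1}
\nu\le m^2\exp\!\big(O(M\eps^{-4}\ln^2(2M/\eps))\big).
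\end{equation}
If $W$ has full row rank, it can be chosen so that
\begin{equation}\label{eq:nu2}
\nu\le m^2\exp\!\big(O(M\eps^{-4}\ln(2/\eps))\big).
\end{equation}
For any $W$, it can alternatively be chosen so that
\begin{equation}\label{eq:nu3}
\nu\le(2Mmn/\eps)^{O(n^2/\eps)}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The family does not depend on $J$, and the solution keeps the form it has in
\cite[Theorem~1]{PHB}.

\begin{corollary}\label{cor}
Let $J_\eps$ be the value of \eqref{eq:sdp} for $\cF=\cF_\eps$. If $J$ is
positively homogeneous of degree one, then
\begin{equation}\label{eq:val}
J^\star\le J_\eps\le\min\{J_{\rm KF},(1+\eps)J^\star\}.
\end{equation}
For any $J$, if $R=0$ and $C$ is invertible, then \eqref{eq:sdp} is equivalent
to
\begin{equation}\label{eq:red}
\min_{B,\,Y\in\cF_\eps}J(B)\quad\text{s.t.}\quad
\begin{bmatrix}B&I\\ I&\tilde H^\top Y\tilde H\end{bmatrix}\succeq0,
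\end{equation}
with $\tilde H:=C^{-1}H$ and gain
$K=(\tilde H^\top Y\tilde H)^{-1}\tilde H^\top YC^{-1}$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

The criteria $\tr B$, $\lambda_{\max}(B)$, and $(\det B)^{1/n}$ are homogeneous
of degree one. For the first two, \eqref{eq:sdp} is an SDP. For the third,
\eqref{eq:red} is solved by maximizing the concave function
$\ln\det(\tilde H^\top Y\tilde H)$ over $\cF_\eps$, as in
\cite[Remark~1]{PHB}.

\begin{remark}
The families behind \eqref{eq:nu1} and \eqref{eq:nu2} satisfy
$\cF_\eps\subseteq\cY\subseteq(1+\eps)\cF_\eps$. They therefore also give one
semidefinite relaxation that is accurate to a factor $1+\eps$ for the maximum
of every positive semidefinite quadratic form over $\cE$.
\end{remark}

\section{Covariance Intersection}\label{sec:ci}

The CI problem has $N$ estimates $z_i=H_ix+e_i$ with
$\EV[e_ie_i^\top]\preceq X_i$ and unknown cross-correlations. As observed in
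\cite{PHB}, it is the instance of \eqref{eq:oci} with $R=0$, $C=I$, $m=o$, and
$M=N$, in which $W_i$ selects the $i$th block. Then $W=I$, and
Theorem~\ref{th:main} and Corollary~\ref{cor} give the following.

\begin{theorem}\label{th:ci}
For the CI problem and $0<\eps\le1$, there is a family $\cF_\eps$ described by
at most $o^2\exp(O(N\eps^{-4}\ln(2/\eps)))$ LMIs of order at most $o+1$ with
the following properties. Every feasible point of \eqref{eq:red}, with
$\tilde H=H$, gives a bound $B$ that is consistent for
$K=(H^\top YH)^{-1}H^\top Y$. If $B$ is consistent for some unbiased gain, then
$(1+\eps)B$ is feasible for \eqref{eq:red}. The problem is feasible exactly
when $H$ has full column rank.
\end{theorem}

We next examine the exponent. The gap exponential time hypothesis (Gap-ETH)
\cite{Dinur,MR} postulates constants $a,a'>0$ with the following property. No
algorithm running in time $O(2^{as})$ distinguishes satisfiable 3-CNF formulas
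with $s$ clauses from those in which every assignment violates at least $a's$
clauses.

\begin{theorem}\label{th:hard}
Assume Gap-ETH. There are $\eps_0,\alpha>0$ such that no algorithm approximates
$J^\star$ within a factor $1+\eps_0$, for CI problems with $N$ scalar
estimates, rational data, and $J=\lambda_{\max}$, in time $2^{\alpha N}$ times
a polynomial in the input length.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\begin{mdframed}
For fixed $\eps$, an SDP of size $2^{O(N)}\mathrm{poly}(n,o)$ solves the CI
problem within a factor $1+\eps$ in trace or largest eigenvalue. For the
largest eigenvalue and small $\eps$, Gap-ETH excludes every algorithm whose
exponent is $o(N)$.
\end{mdframed}

\section{Split Covariance Intersection}\label{sec:sci}

In the generalized SCI problem \cite{Cros}, the error is a sum
$e=e^{(1)}+e^{(2)}$ of two uncorrelated parts. The first is known only through
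the bounds $\EV[e_i^{(1)}e_i^{(1)\top}]\preceq X_i^{(1)}$, with
$X_i^{(1)}\succ0$. The second has a known covariance $X^{(2)}$. This is
\eqref{eq:oci} with $R=X^{(2)}$ and $C=W=I$ \cite{PHB}. We allow $X^{(2)}$ to
be singular, as happens when it stems from a low-dimensional noise shared by
all estimates. Theorem~\ref{th:main} gives the following.

\begin{theorem}\label{th:sci}
Let $X^{(2)}\succeq0$ and let $\cF_\eps$ be the family of Theorem~\ref{th:ci}
for the bounds $X_i^{(1)}$. If $(K,B)$ is feasible for \eqref{eq:sdp}, then
$Ke^{(2)}$ has covariance $B^{(2)}:=KX^{(2)}K^\top$, and $B-B^{(2)}$ is a
consistent bound for $Ke^{(1)}$. Conversely, if $KH=I$ and $B^{(1)}$ is a
consistent bound for $Ke^{(1)}$, then $(K,(1+\eps)B^{(1)}+B^{(2)})$ is feasible
for \eqref{eq:sdp}. The problem is feasible exactly when $H$ has full column
rank.
\end{theorem}

\begin{mdframed}
SCI needs no larger a family than CI, and the factor $1+\eps$ affects only the
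part of the error whose correlations are unknown.
\end{mdframed}

\section{Conclusion}

We showed that the conservatism of the Kahan family can be reduced to any
factor $1+\eps$ within a single semidefinite formulation, whose size has a
fixed polynomial degree in the dimensions. The result covers OCI with a known
covariance component of any rank, and hence CI and SCI. It is a complexity
result: the constants are very large, and we make no claim about real-time use.
Better dependence on $\eps$, and the removal of the factor $\ln^2M$ from
\eqref{eq:nu1}, are left open.

\appendices

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

Set $D:=B-KRK^\top$ and $A:=KC$. By a Schur complement, \eqref{eq:lmi} is
equivalent to
\begin{equation}\label{eq:two}
\begin{bmatrix}D&A\\A^\top&Y\end{bmatrix}\succeq0.
\end{equation}

(i) If \eqref{eq:two} holds and $P^{-1}\succeq Y$, then it holds with $P^{-1}$
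in place of $Y$, so $D\succeq APA^\top$. For the converse, take
$P=(Y+tI)^{-1}$. This gives \eqref{eq:two} for $Y+tI$, and we let
$t\downarrow0$.

(ii) Note that $\xi\in\cE$ if and only if
$W_b\xi\xi^\top W_b^\top\preceq X_b$ for all $b$. Let $Y\in\cY$ and $P\in\cP$.
If $\xi^\top P^{-1}\xi\le1$, then $\xi\xi^\top\preceq P$, so $\xi\in\cE$ and
$\xi^\top Y\xi\le1$. Hence $Y\preceq P^{-1}$, and sufficiency follows from (i).

Conversely, let $D\succeq APA^\top$ for all $P\in\cP$. Fix $P_0\in\cP$, for
instance a small multiple of $I$. For $\xi\in\cE$ and $0<t<1$ we have
$(1-t)\xi\xi^\top+tP_0\in\cP$. Letting $t\downarrow0$ gives
\begin{equation}\label{eq:rank1}
D\succeq A\xi\xi^\top A^\top\qquad\forall\xi\in\cE.
\end{equation}
Thus $D\succeq0$, $A\xi\in\col D$, and $\xi^\top A^\top D^+A\xi\le1$ on $\cE$.
Since $\cE$ is a neighborhood of $0$, $\col A\subseteq\col D$. So
$Y:=A^\top D^+A$ lies in $\cY$, has rank at most $n$, and satisfies
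\eqref{eq:two}. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Reduction to an inclusion}

Statement (a) follows from Lemma~\ref{lem:dec}(ii) for any $\cF\subseteq\cY$.

For (c), let $(K,B)$ be feasible for \eqref{eq:oci}. The subspace $\ker W$ lies
in $\cE$, so \eqref{eq:rank1} forces $KC=0$ on it. If $Hx=C\xi$ and $W\xi=0$,
then $x=KHx=KC\xi=0$. Conversely, the condition in (c) says that $H$ is
injective and $\col H\cap C\ker W=\{0\}$. Hence some $K$ satisfies $KH=I$ and
vanishes on $C\ker W$. The matrix $Y=\frac1M\sum_bY_b\in\cF_{\rm KF}$ has
kernel $\ker W$, so $B=K(R+CY^+C^\top)K^\top$ satisfies \eqref{eq:two}. Thus
\eqref{eq:sdp} is feasible, and so is \eqref{eq:oci} by (a).

Inequality \eqref{eq:two} is preserved when $(D,Y)$ is replaced by
$((1+\eps)D,Y/(1+\eps))$, and also when $B$ increases. Moreover, $D\preceq B$.
By Lemma~\ref{lem:dec}(ii), statement (b) therefore follows from
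\begin{equation}\label{eq:goal}
Y/(1+\eps)\in\cF_\eps\quad\text{for all $Y\in\cY$ with $\rank Y\le n$.}
\end{equation}
The rank restriction will be used only for \eqref{eq:nu3}.

Write $\sum_bY_b=U^\top U$ with $U$ of full row rank. By \eqref{eq:hom}, each
$Y\in\cY$ satisfies $Y\preceq U^\top U$. So $Y=U^\top\tilde YU$ for a unique
$\tilde Y\succeq0$, which has the same rank. Since $U$ is onto, \eqref{eq:hom}
is equivalent to the same condition on $\tilde Y$ and the $\tilde Y_b$. We
construct the family for the $\tilde Y_b$ and map it back. This does not
increase $m$, so from now on we assume
\begin{equation}\label{eq:norm}
\textstyle\sum_bY_b=I_m.
\end{equation}
If $W$ has full row rank, we let $U$ be the stack of the matrices
$X_b^{-1/2}W_b$. The $Y_b$ then become the projectors onto disjoint blocks of
coordinates. We call this the \emph{disjoint case}.

\subsection{Duality}

Call a linear functional $Z$ on $\mathcal Q$ \emph{admissible} for a cone if
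$Z(1)=1$ and $Z$ is nonnegative on that cone. Its moments, defined entrywise,
are $\mu:=Z(\xi)$, $P:=Z(\xi\xi^\top)$, and $\Sigma:=P-\mu\mu^\top$. If $Z$ is
admissible for $\cC_0$, then
\begin{equation}\label{eq:mom}
\Sigma\succeq0,\quad\tr(Y_bP)\le1,\quad\tr P\le M,\quad\mu\in\cE.
\end{equation}
Also, for every matrix $F$ and vector $y$,
\begin{equation}\label{eq:var}
\tr(F\Sigma F^\top)=Z(|F\xi-y|^2)-|F\mu-y|^2.
\end{equation}

\begin{lemma}\label{lem:dual}
(i) If $Y\succeq0$ and $Z(\xi^\top Y\xi)<1+\eps$ for all $Z$ admissible for
$\cC$, then $Y/(1+\eps)$ lies in the family \eqref{eq:fam}.
(ii) Let $Z$ be admissible for $\cC_{j+1}(\cD)$ and let $\sigma\in\cD$. Then
$Z$ is a convex combination $\sum_cq_cZ_c$ over some of the cells $c\in\sigma$,
where $Z_c$ is admissible for $\cC_j(\cD)$ and nonnegative on $c$.
\end{lemma}
\begin{proof}
The polynomial $1+|\xi|^2$ is interior to the cone of nonnegative elements of
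$\mathcal Q$. By \eqref{eq:norm},
$M+1=(1+|\xi|^2)+\sum_b(1-\xi^\top Y_b\xi)$. So $1$ is interior to $\cC_0$, and
every nonzero functional that is nonnegative on $\cC_0$ is positive at $1$.

(i) If $f:=1+\eps-\xi^\top Y\xi$ were outside the convex cone $\cC$, some
nonzero functional would be nonnegative on $\cC$ and nonpositive at $f$. After
normalization, it would contradict the hypothesis.

(ii) The functional $Z$ is nonnegative on
$\bigcap_{c\in\sigma}(\cC_j(\cD)+\cone c)$. These convex cones share the
interior point $1$, so the dual of their intersection is the sum of their duals
\cite[Corollary~16.4.2]{Rock}. Discard the zero summands and normalize the
others.
\end{proof}

For a decomposition as in (ii), put $\bar\Sigma:=\sum_cq_c\Sigma_c$. Then
\begin{equation}\label{eq:total}
\textstyle\Sigma=\bar\Sigma+\Gamma,\qquad
\Gamma:=\sum_cq_c\mu_c\mu_c^\top-\mu\mu^\top\succeq0.
\end{equation}

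\subsection{Rounding}

The next lemma shows that a covariance of small spectral norm causes little
error, even if its trace is large.

\begin{lemma}\label{lem:round}
Let $Y\in\cY$, $\Sigma\succeq0$, and $\mu^\top Y_b\mu+\tr(Y_b\Sigma)\le1$ for
all $b$. Then
\[
\mu^\top Y\mu+\tr(Y\Sigma)\le\big(1+\sqrt{(2+2\ln M)\|\Sigma\|}\big)^2.
\]
In the disjoint case there is $\omega\in\Delta^M$, independent of $\mu$ and
$\Sigma$, such that
\[
\textstyle\mu^\top Y\mu+\tr(Y\Sigma)\le
\big(1+\sqrt{\pi\sum_b\omega_b\|Y_b\Sigma Y_b\|}\big)^2.
\]
\end{lemma}
\begin{proof}
Let $\xi$ be Gaussian with mean $\mu$ and covariance $\Sigma$, so the left side
equals $\EV\xi^\top Y\xi$. Put $\chi_b:=\max\{|Y_b^{1/2}\xi|-1,0\}$ and
$s_b:=\|Y_b^{1/2}\Sigma Y_b^{1/2}\|\le\|\Sigma\|$. The variable
$|Y_b^{1/2}\xi|$ has mean at most $1$ and is a $\sqrt{s_b}$-Lipschitz function
of a standard Gaussian vector. Gaussian concentration
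\cite[Theorem~5.6]{BLM} gives $\Pr(\chi_b^2>ts_b)\le e^{-t/2}$ for $t>0$, and
$\chi_b=0$ if $s_b=0$. Hence $\EV\chi_b^2\le2s_b$ and
\begin{align*}
\EV\max_b\chi_b^2&\le\|\Sigma\|\int_0^\infty\min\{1,Me^{-t/2}\}\,dt\\
&=(2+2\ln M)\|\Sigma\|.
\end{align*}
By \eqref{eq:hom}, $|Y^{1/2}\xi|\le1+\max_b\chi_b$. Minkowski's inequality
gives the first claim.

In the disjoint case we use Nesterov's theorem \cite{Nesterov}: if
$Q,X\succeq0$ and $X$ has unit diagonal, then
$\tr(QX)\le\frac\pi2\max_{y\in\{\pm1\}^m}y^\top Qy$. Let $P\succeq0$ satisfy
$\tr(Y_bP)\le1$ for all $b$. Write $P=\Theta X\Theta$, with
$\Theta=\diag(\sqrt{P_{ii}})$ and $X\succeq0$ of unit diagonal. Then
$\Theta y\in\cE$ for every sign vector $y$, so $\tr(YP)\le\pi/2$. Thus
$\tr(YP)\le\frac\pi2\max_b\tr(Y_bP)$ for all $P\succeq0$. The minimax theorem,
applied to unit-trace $P\succeq0$ and $\omega\in\Delta^M$, gives
$Y\preceq\frac\pi2\sum_b\omega_bY_b$ for some $\omega$.

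Project each block of $\xi$ onto the unit ball to obtain $\hat\xi\in\cE$. Then
$|Y_b(\xi-\hat\xi)|=\chi_b$, so
$|Y^{1/2}\xi|\le1+(\frac\pi2\sum_b\omega_b\chi_b^2)^{1/2}$. Minkowski's
inequality gives the second claim.
\end{proof}

\subsection{Sketches}

For a matrix $F$, a matrix $P\succeq0$, and $a\ge1$, define the \emph{defect}
\[
\dft_a(F,P):=\max_{0\preceq\Sigma\preceq P}
\big(\|\Sigma\|-a\|F\Sigma F^\top\|\big).
\]
It is nonnegative, and it is nondecreasing and positively homogeneous in $P$.
Directly from the definition,
\begin{equation}\label{eq:comp}
\dft_a(GS,P)\le\dft_1(S,P)+\dft_a(G,SPS^\top).
\end{equation}

\begin{lemma}\label{lem:sk}
For integers $d\ge1$ and $r\ge2$ there are explicit lists $\mathcal S(d,r)$ and
$\mathcal G(d,r)$ of matrices with $d$ columns such that the following hold for
all $P\in S^d_+$.
\begin{itemize}
\item[(i)] $\mathcal S(d,r)$ has at most $9d^2$ entries, all with the same
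number of rows, which is at most $r^{O(1)}$. A uniformly drawn entry $S$
satisfies $\EV S^\top S=I$ and $\EV\dft_1(S,P)\le(\tr P)/r$.
\item[(ii)] $\mathcal G(d,r)$ has at most $d^2r^{O(r)}$ entries, each with $r$
rows. A uniformly drawn entry $G$ satisfies $\EV G^\top G=I$ and
$\EV\dft_{16}(G,P)\le257(\tr P)/r$.
\end{itemize}
\end{lemma}
\begin{proof}
If $0\preceq\Sigma\preceq P$, a suitably scaled top eigenvector $w$ of $\Sigma$
satisfies $|w|^2=\|\Sigma\|$ and $ww^\top\preceq\Sigma\preceq P$. Then
$w=P^{1/2}u$ with $|u|\le1$, and $|Fw|^2\le\|F\Sigma F^\top\|$. Hence
\begin{equation}\label{eq:vec}
\dft_a(F,P)\le\max_{|u|\le1}\big(|P^{1/2}u|^2-a|FP^{1/2}u|^2\big).
\end{equation}

Let $p$ be the least odd prime with $p\ge d$, so $p\le3d$. For
$t=(t_1,t_2)\in\mathbb Z_p^2$, let $g_t\in\R^d$ have entries
$\cos\theta_j+\sin\theta_j$, where $\theta_j=2\pi(t_1j^2+t_2j)/p$. For
$w\in\R^d$ put $\zeta_t:=\sum_jw_je^{\mathrm i\theta_j}$. Then
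$(g_t^\top w)^2+(g_{-t}^\top w)^2=2|\zeta_t|^2$. For uniform $t$, orthogonality
of characters gives $\EV|\zeta_t|^2=|w|^2$. It also gives
$\EV|\zeta_t|^4\le2|w|^4$, because an unordered pair of residues modulo $p$ is
determined by its sum and its sum of squares. Therefore
\begin{equation}\label{eq:chirp}
\begin{gathered}
\EV g_tg_t^\top=I,\qquad\EV(g_t^\top w)^4\le8|w|^4,\\
\EV|g_t^\top w|\ge|w|/\sqrt8.
\end{gathered}
\end{equation}
The last bound follows from the first two by H\"older's inequality.

(i) Join $(t_1,t_2)$ to $(t_1\pm2t_2,t_2)$, $(t_1\pm(2t_2+1),t_2)$,
$(t_1,t_2\pm2t_1)$, and $(t_1,t_2\pm(2t_1+1))$. By the Gabber--Galil theorem
\cite[Theorem~8.2]{HLW}, the averaging operator $\mathcal A$ of this
$8$-regular multigraph has norm at most $5\sqrt2/8$ on functions of zero mean.
Let $k$ be the least integer with $8(25/32)^k\le r^{-2}$, so
$8^k\le r^{O(1)}$. For $s\in\mathbb Z_p^2$, let $S_s$ have one row
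$8^{-k/2}g_t^\top$ for each of the $8^k$ walks of length $k$ from $s$, where
$t$ is the endpoint of the walk. These $p^2$ matrices form $\mathcal S(d,r)$.
By regularity, $\EV S^\top S=I$.

The function $f(t):=P^{1/2}(g_tg_t^\top-I)P^{1/2}$ has zero mean.
Diagonalizing $P$ and using \eqref{eq:chirp} with Minkowski's inequality, we get
$\EV\|f\|_F^2\le\EV(g_t^\top Pg_t)^2\le8(\tr P)^2$. Moreover,
$(\mathcal A^kf)(s)=P^{1/2}(S_s^\top S_s-I)P^{1/2}$. So \eqref{eq:vec} gives
\[
\EV\dft_1(S,P)\le(\EV\|\mathcal A^kf\|_F^2)^{1/2}\le(\tr P)/r.
\]

(ii) Let $g^1,\dots,g^r$ be independent copies of $g_t$, and let $T$ have rows
$r^{-1/2}(g^i)^\top$. Put
\[
\Phi:=\max_{w=P^{1/2}u,\ |u|\le1}
\Big|\frac1r\sum_i|w^\top g^i|-\EV|w^\top g_t|\Big|.
\]
Symmetrization and the contraction principle
\cite[Lemma~6.3 and Theorem~4.12]{LT} each cost a factor $2$ in the $L^2$ norm.
With independent uniform signs $\epsilon_i$, they give
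\[
\EV\Phi^2\le16\,\EV\Big|\frac1r\sum_i\epsilon_iP^{1/2}g^i\Big|^2
=\frac{16\tr P}{r}.
\]
For $w$ as above, \eqref{eq:chirp} and the Cauchy--Schwarz inequality give
$|w|\le\sqrt8(|Tw|+\Phi)$. Hence $|w|^2\le16|Tw|^2+16\Phi^2$, and
\eqref{eq:vec} yields $\EV\dft_{16}(T,P)\le256(\tr P)/r$. Also,
$\EV T^\top T=I$.

Now build $T$ in dimension $8^k$ instead of $d$. There are at most
$(3\cdot8^k)^{2r}\le r^{O(r)}$ equally likely choices. Let $\mathcal G(d,r)$
list all products $TS$ with $S\in\mathcal S(d,r)$. The claims follow from (i),
\eqref{eq:comp}, and $\EV\tr(SPS^\top)=\tr P$.
\end{proof}

\subsection{The families for \eqref{eq:nu1} and \eqref{eq:nu2}}

\emph{Construction.} For \eqref{eq:nu1}, set
\[
\mathcal V:=\{I\},\qquad\tau:=M,\qquad\ell:=2+2\ln M.
\]
For \eqref{eq:nu2}, which is the disjoint case, set
\[
\mathcal V:=\{Y_1,\dots,Y_M\},\qquad\tau:=1,\qquad\ell:=\pi.
\]
In both cases $|\mathcal V|\tau=M$. By \eqref{eq:mom}, $\tr(VPV)\le\tau$ for
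every $V\in\mathcal V$ and every functional admissible for $\cC_0$. Let
\begin{gather*}
L:=\lceil2/\eps\rceil,\qquad\delta:=\eps^2/(36\ell),\qquad
r:=\lceil1028\tau/\delta\rceil,\\
\eta:=\sqrt\delta/8,\qquad\Lambda:=4\tau^2/\delta,\\
\mathcal N:=\{y\in(\eta/\sqrt r)\mathbb Z^r:|y|^2\le\Lambda\},\\
\kappa:=(|\mathcal N|+1)^{|\mathcal V|},\qquad
r_0:=\lceil4\tau\kappa^L/\delta\rceil.
\end{gather*}
For $F\in\R^{r\times m}$, form a cell by choosing, for each $V\in\mathcal V$,
either one of the \emph{inner} polynomials $\eta^2-|FV\xi-y|^2$,
$y\in\mathcal N$, or the \emph{outer} polynomial $|FV\xi|^2-\Lambda$. Rounding
coordinates toward zero shows that every point of $\R^r$ of squared norm at
most $\Lambda$ is within $\eta$ of $\mathcal N$. So these $\kappa$ cells form a
cover $\sigma(F)$.

Let $d_0\le r_0^{O(1)}$ be the number of rows of the matrices in
$\mathcal S(m,r_0)$. For each $S\in\mathcal S(m,r_0)$, let $\cD_S$ list the
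covers $\sigma(GS)$ with $G\in\mathcal G(d_0,r)$. Define $\cF_\eps$ by
\eqref{eq:fam}, with these lists and depth $L$. The same $S$ serves all $L$
levels, which is what keeps the exponent of $m$ fixed.

\emph{Size.} Put $\Xi:=M\delta^{-1}\ln(\tau/\delta)$. Since
$|\mathcal N|\le(1+2\sqrt{r\Lambda}/\eta)^r$, both $\ln\kappa$ and $r\ln r$ are
$O(\Xi)$, and $\ln d_0=O(L\Xi)$. By \eqref{eq:count},
\[
\nu\le1+9m^2\big(\kappa\,d_0^2\,r^{O(r)}\big)^L\le m^2\exp(O(L^2\Xi)).
\]
Substituting $L$, $\tau$, and $\delta$ gives \eqref{eq:nu1} and \eqref{eq:nu2}.

\emph{A random sequence of functionals.} Let $Z_0$ be admissible for $\cC$.
Draw $S\in\mathcal S(m,r_0)$ and $G_0,\dots,G_{L-1}\in\mathcal G(d_0,r)$
uniformly and independently. Whatever $S$ is drawn, $Z_0$ is admissible for
$\cC_L(\cD_S)$.

Suppose that $j<L$ and that $Z_j$ is admissible for $\cC_{L-j}(\cD_S)$.
Decompose it along $\sigma(G_jS)$ by Lemma~\ref{lem:dual}(ii), fixing one
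decomposition for each value of $(j,S,G_j,Z_j)$. Set $Z_{j+1}:=Z_c$ with
probability $q_c$. Then $G_j$ is independent of $(S,Z_j)$. Write $\mu_j$,
$P_j$, $\Sigma_j$ for the moments of $Z_j$, and $\bar\Sigma_j$ for the matrix
in \eqref{eq:total}.

Given $S,G_0,\dots,G_{j-1}$, at most $\kappa^j$ sequences $\iota$ of cells can
occur in the first $j$ steps. Their conditional probabilities $p_\iota$ and the
corresponding values $P^\iota$ of $P_j$ satisfy
\begin{equation}\label{eq:mart}
\textstyle\sum_\iota p_\iota P^\iota=P_0.
\end{equation}

\emph{The remaining covariance is small.} We claim that
\begin{equation}\label{eq:key}
\EV\|V\bar\Sigma_jV\|\le\delta\qquad\forall V\in\mathcal V,\ 0\le j<L.
\end{equation}
Fix $V$ and $j$, and put $F:=G_jS$ and $P':=VP_jV$. By independence,
\eqref{eq:mart}, and Lemma~\ref{lem:sk},
\begin{equation}\label{eq:tr}
\EV\tr(FP'F^\top)=\EV\tr(SP'S^\top)=\tr(VP_0V)\le\tau.
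\end{equation}
Write $V\bar\Sigma_jV=\Sigma'+\Sigma''$. Here $\Sigma'$ collects the terms
$q_cV\Sigma_cV$ of the cells whose choice for $V$ is inner, and $\Sigma''$
collects the others.

Let $q$ be the total weight of the latter cells. Each of them has
$Z_c(|FV\xi|^2)\ge\Lambda$, and every $Z_c$ is nonnegative on $|FV\xi|^2$. So
$q\Lambda\le\tr(FP'F^\top)$, and
\[
\EV\|\Sigma''\|\le\tau\,\EV q\le\tau^2/\Lambda=\delta/4.
\]

Next, $\Sigma'\preceq P'$, and \eqref{eq:var} gives
$\|F\Sigma'F^\top\|\le\eta^2$. By \eqref{eq:comp},
\[
\|\Sigma'\|\le16\eta^2+\dft_{16}(G_j,SP'S^\top)+\dft_1(S,P').
\]
The first term equals $\delta/4$. Since $G_j$ is independent of $(S,P')$,
Lemma~\ref{lem:sk}(ii) and \eqref{eq:tr} bound the mean of the second by
$257\tau/r\le\delta/4$. In the third term, $P'$ depends on $S$. However,
\eqref{eq:mart} gives $p_\iota P^\iota\preceq P_0$, and $P_0$ is deterministic.
By homogeneity and monotonicity of the defect,
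\begin{align*}
\EV\dft_1(S,P')&=\EV\sum\nolimits_\iota\dft_1(S,p_\iota VP^\iota V)\\
&\le\kappa^L\,\EV\dft_1(S,VP_0V)\le\kappa^L\tau/r_0\le\delta/4.
\end{align*}
Adding the four contributions proves \eqref{eq:key}.

\emph{Accuracy.} Let $Y\in\cY$ and $v_j:=\EV\mu_j^\top Y\mu_j$. Since
$\mu_j\in\cE$, we have $0\le v_j\le1$. By \eqref{eq:mart} and \eqref{eq:total},
for each $j<L$,
\[
\tr(YP_0)=\EV\big[\mu_j^\top Y\mu_j+\tr(Y\bar\Sigma_j)\big]+v_{j+1}-v_j.
\]
Lemma~\ref{lem:round} applies to $(\mu_j,\bar\Sigma_j)$ because
$\bar\Sigma_j\preceq\Sigma_j$. We use its first bound for \eqref{eq:nu1} and
its second for \eqref{eq:nu2}. The function $t\mapsto(1+\sqrt{\ell t})^2$ is
concave and increasing. So, by \eqref{eq:key}, the expectation above is at most
$(1+\sqrt{\ell\delta})^2=(1+\eps/6)^2$. Averaging over $j=0,\dots,L-1$ gives
\[
Z_0(\xi^\top Y\xi)=\tr(YP_0)\le(1+\eps/6)^2+1/L<1+\eps.
\]
By Lemma~\ref{lem:dual}(i), $Y/(1+\eps)\in\cF_\eps$. This proves
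\eqref{eq:goal}, without the rank restriction.

\subsection{The family for \eqref{eq:nu3}}

Here we condition on one scalar at a time, in the manner of \cite{BRS}. Let
$h:=\sqrt{\eps/(2nm)}$ and $L:=\lceil16n^2/\eps\rceil$. For each $b$ and each
row $g^\top$ of $Y_b^{1/2}$, take the cells $\{h^2-(g^\top\xi-y)^2\}$ with
$y=-1+(2i-1)h$, $1\le i\le\lceil1/h\rceil$. They form a cover because
$|g^\top\xi|\le1$ on $\cE$. Define $\cF_\eps$ from the single list of these
$Mm$ covers. Then $\nu=1+(Mm\lceil1/h\rceil)^L$, which gives \eqref{eq:nu3}.

Let $Y\in\cY$ have rank at most $n$, and let $Z_0$ be admissible for $\cC$.
Given $Z_j$, fix a decomposition along each cover. Let $\gamma_j$ be the
largest value of $\tr(Y\Gamma)$ among them, with $\Gamma$ as in
\eqref{eq:total}. Draw $Z_{j+1}$ from a decomposition that attains $\gamma_j$.

Let $\lambda$ be the top eigenvalue of $Y^{1/2}\Sigma_jY^{1/2}$, with unit
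eigenvector $u$. Put $a:=Y^{1/2}u$ and $w:=\Sigma_ja$. Then
$aa^\top\preceq Y$ and $a^\top w=\lambda$. By \eqref{eq:hom},
$\lambda\le|Y_b^{1/2}w|$ for some $b$. For each row $g^\top$ of this
$Y_b^{1/2}$, the corresponding decomposition $\Sigma_j=\bar\Sigma+\Gamma$
satisfies $a^\top\Gamma a\le\gamma_j$ and, by \eqref{eq:var},
$g^\top\bar\Sigma g\le h^2$. The Cauchy--Schwarz inequality gives
\[
|g^\top w|\le|g^\top\Gamma a|+|g^\top\bar\Sigma a|
\le\sqrt{\gamma_j\,g^\top\Sigma_jg}+h\sqrt\lambda.
\]
Take the Euclidean norm over the $m$ rows and use $\tr(Y_b\Sigma_j)\le1$. This
gives
\[
\lambda\le\sqrt{\gamma_j}+h\sqrt{m\lambda}\le\sqrt{\gamma_j}+(\lambda+mh^2)/2.
\]
Hence $\tr(Y\Sigma_j)\le n\lambda\le2n\sqrt{\gamma_j}+\eps/2$.

Put $\varphi_j:=\EV\tr(Y\Sigma_j)$. By \eqref{eq:total},
$\varphi_j-\varphi_{j+1}=\EV\gamma_j\ge0$, so Jensen's inequality gives
$\varphi_j\le2n\sqrt{\varphi_j-\varphi_{j+1}}+\eps/2$. Suppose that
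$\varphi_L\ge\eps$. Then $\varphi_j-\varphi_{j+1}\ge\varphi_j^2/(16n^2)$ for
all $j<L$, and so $1/\varphi_{j+1}-1/\varphi_j\ge1/(16n^2)$. Summing gives
$1/\varphi_L>L/(16n^2)\ge1/\eps$, a contradiction. Therefore
\[
Z_0(\xi^\top Y\xi)=\EV\mu_L^\top Y\mu_L+\varphi_L<1+\eps,
\]
and Lemma~\ref{lem:dual}(i) gives \eqref{eq:goal}. This completes the proof of
Theorem~\ref{th:main}. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Statements (a) and (b) and the inclusion $\cF_{\rm KF}\subseteq\cF_\eps$ give
\eqref{eq:val}. Now let $R=0$ and let $C$ be invertible. If $(K,B,Y)$ is
feasible for \eqref{eq:sdp}, a congruence of \eqref{eq:two} with
$\diag(I,\tilde H)$ gives the LMI in \eqref{eq:red}. Conversely, that LMI
implies $\tilde H^\top Y\tilde H\succ0$ and
$B\succeq(\tilde H^\top Y\tilde H)^{-1}$. The stated gain satisfies $KH=I$.
With $A=KC$, we have $\col A^\top\subseteq\col Y$ and
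$AY^+A^\top=(\tilde H^\top Y\tilde H)^{-1}\preceq B$. So \eqref{eq:two} holds.
\qed

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

The standard linear-size gadget reductions \cite{PY} turn a Gap-ETH formula
with $s$ clauses, in polynomial time, into a multigraph on $N=O(s)$ vertices
and a rational $c>0$. The maximum cut is at least $(1+\beta)c$ if the formula
is satisfiable, and at most $c$ in the other case. Here $\beta\in(0,1]$ is a
constant.

Let $\mathsf L$ be the Laplacian of the multigraph and
$Q:=\mathsf L/(8c)+I/(2N)\succ0$. For a sign vector $\xi$,
$\xi^\top Q\xi=\mathrm{cut}(\xi)/(2c)+1/2$. Compute an exact rational $LDL^\top$
factorization of $Q$ and round the square roots of its pivots upward. This
yields, in polynomial time, an invertible rational matrix $K$ with
$Q\preceq K^\top K\preceq(1+\beta/8)Q$.

Consider the CI problem with $N$ scalar estimates, $X_i=1$, and $H=K^{-1}$. The
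only unbiased gain is $K$, and $\cE=[-1,1]^N$. Let
$\rho:=\max_{\xi\in\cE}|K\xi|^2$, which is attained at a sign vector. By
\eqref{eq:rank1}, $J^\star\ge\rho$. By Lemma~\ref{lem:dec}(ii) with
$Y=K^\top K/\rho$, the bound $B=\rho I$ is feasible. So $J^\star=\rho$.

Thus $J^\star\ge1+\beta/2$ for satisfiable formulas, and
$J^\star\le1+\beta/8$ for the others. The ratio of these numbers exceeds
$1+\eps_0$ for $\eps_0:=\beta/4$. Since $N=O(s)$, an algorithm as in the
theorem contradicts Gap-ETH once $\alpha$ is small enough. \qed

\end{document}
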